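# On the Precision of Continuous Output Codes for Multiclass Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous output codes were introduced as a tractable relaxation of discrete codes. We ask what it costs to round them. For $k$ classes and $l$ binary classifiers, a standard argument shows that $O(kl\log l)$ bits per entry preserve all of the accuracy of a code. We prove that the same order of bits is needed to preserve *any* constant fraction of it. For every $\alpha>0$ we construct a sample that a continuous code classifies perfectly, and on which every code of accuracy $\alpha$ needs $\Omega(kl\log l)$ bits per entry. The bound holds for floating point entries with unlimited exponents, and for all $k$ between a constant and $2^{\Omega(l)}$. The required precision is thus linear in the number of classes, although any two classes can be compared with $O(l\log l)$ bits per entry. We also derive lower bounds for norm-regularized code design and for the multiclass perceptron.

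## 1 Introduction

An output code [6] combines $l$ binary classifiers into a classifier for $k$ classes. The code is a $k\times l$ matrix, and an instance is assigned to the class whose row best agrees with the $l$ predictions. Crammer and Singer [2] proved that designing a discrete code for given classifiers is NP-complete. They then allowed the entries to be real, and obtained linear and quadratic programs, among them their multiclass support vector machine.

A relaxation is usually followed by a rounding step, and this one is not. It is natural to ask how far from discrete a good continuous code can be. How many bits per entry are needed to keep even one percent of its accuracy?

There are two reasons to expect that the number of classes hardly matters. A code decides by comparing two rows at a time, and each comparison is a threshold function of $l$ variables. Also, counting the cells of a hyperplane arrangement shows that codes define only $2^{O(kl(l+\log k))}$ classifiers, which amounts to $O(l+\log k)$ bits of information per entry. We show that the answer is nevertheless $\Theta(kl\log l)$.

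Earlier work deals mostly with two classes. Integer weights of $O(l\log l)$ bits represent every threshold function [12], and this is optimal for exact representation [11, 1]. A bound of $\Omega(l)$ bits for error $1/(l+2)$ appears in [5]. For many classes, one bit per entry can suffice under distributional assumptions [9].

The closest lower bound we know is due to Diakonikolas, Iakovidis and Ma [4]. They consider Gaussian inputs in dimension at least $k$, labeled by the first positive coordinate. They show that matching all pairwise boundaries to within angle $\epsilon$ forces the weights to span a ratio of $\epsilon^{-\Omega(k)}$. Their classes have geometrically decaying mass, so the resulting perceptron bound is $k^{\Omega(\log k)}$ at error $1/k$, and is exponential in $k$ at error $2^{-\Theta(k)}$. Their classifier is a limit of diagonal matrices of powers of two, so floating point codes approximate it easily.

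Our intended code also has geometrically growing rows. The bound we obtain multiplies the two-class bound by $k$, holds when the error is close to one, allows $k$ to be exponential in $l$, and applies to floating point. We use the ill-conditioned matrices of Alon and Vu [1], which build on Håstad's construction [11]. We also use the device of hiding a small signal under random multiples of linear equations, familiar from hardness results for halfspaces such as [10].

In Sec. 2 we state the main theorem, and in Sec. 3 we prove the upper bound. In Sec. 4 we build a test that forces a ratio of $l^{\Omega(l)}$ within a single row. In Sec. 5 we show that these ratios multiply across a constant fraction of the classes, and in Sec. 6 we pass to floating point. Consequences for code design are given in Sec. 7. The three external results on which the construction rests are stated in App. A.

## 2 Codes of finite precision

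Let $\mathcal Y=\{0,\ldots,k-1\}$. The binary classifiers are given, so we identify an instance with its vector of predictions. A sample is then a multiset $S=\{(\bar h_i,y_i)\}_{i=1}^m$ with $\bar h_i\in\{-1,+1\}^l$ and $y_i\in\mathcal Y$. Equivalently, it is a distribution with rational probabilities.

A code is a real $k\times l$ matrix $M$ with rows $\bar M_r$. Let $H(\bar h)$ be the set of classes that maximize the score $\bar M_r\cdot\bar h$. As in [2], ties are broken uniformly at random, so the accuracy of $M$ is
$$\xi_S(M)=\frac1m\sum_{i=1}^m\frac{[\![y_i\in H(\bar h_i)]\!]}{|H(\bar h_i)|}\ .$$
Deleting the rows of classes that never occur as labels cannot decrease the accuracy.

A *$b$-bit number* has the form $u2^e$, where $u$ and $e$ are integers and $|u|\le2^b$. The exponent $e$ is unrestricted. A *$b$-bit code* is a code whose entries are $b$-bit numbers. Logarithms are to base 2.

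**Theorem 1**

*(a) For every sample $S$ and every code $M$ there is an integer code $M'$, with entries of magnitude at most $(2l+1)^{(k-1)l/2}$, such that $\xi_S(M')\ge\xi_S(M)$.*

*(b) For every $\alpha\in(0,1)$ there is $\gamma>0$ with the following property. Whenever $1/\gamma\le k\le2^{\gamma l}$, there is a sample $S$ such that $\xi_S(M^*)=1$ for some code $M^*$, while $\xi_S(M)<\alpha$ for every $b$-bit code $M$ with $b\le\gamma kl\log l$.*

An exponential restriction on $k$ is unavoidable, since a perfectly classified sample has at most $2^l$ different labels.

## 3 Rounding without loss

Part (a) follows the classical two-class argument [12]. We first remove ties. Add to $M$ a sufficiently small multiple of a matrix of independent Gaussians. Almost surely, every $\bar h$ now has a unique winner, and this winner is uniformly distributed in $H(\bar h)$. Some outcome therefore gives a classifier $H':\{-1,+1\}^l\to\mathcal Y$ with no ties and with accuracy at least $\xi_S(M)$.

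Consider the matrices $M'$ that satisfy $\bar M'_0=0$ and
$$(\bar M'_{H'(\bar h)}-\bar M'_r)\cdot\bar h\ge1\qquad\text{for all }\bar h\text{ and all }r\ne H'(\bar h).$$
They form a nonempty polyhedron in dimension $(k-1)l$. It contains no line, since the direction of a line would give all classes the same score, zero, on every $\bar h$. Hence it has a vertex.

Each constraint has at most $2l$ nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, a positive multiple of the vertex has integer entries of magnitude at most $(2l+1)^{(k-1)l/2}$. This proves Theorem 1(a).

## 4 An amplifier

For a vector $D$ and a set $K$ of its coordinates, write $D(K)=\sum_{v\in K}D_v$. We want a random set $X$ such that, if $D(X)$ is usually small, then some coordinates of $D$ are enormous multiples of another one.

An ill-conditioned system of equations forces such a ratio, but a random test will rarely notice a single violated equation. We therefore use many small systems and tie them together by a parity-check code, so that a large violation must be accompanied by many others.

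### 4.1 Testing a large ratio

**Lemma 2** *Let $p$ be a sufficiently large multiple of 6 and let $n=p^3$. There are a set $V$ of $O(n)$ variables, weights $w\in\mathbb R^V$, a number $W\ge n^{n/18}$ and a random set $X\subseteq V$ such that:*

*(a) $w(X)=0$ always.*

*(b) $V$ contains a variable $o$ of weight 1, and variables $y_j^\pm$ of weights $\pm4^jW$ for $0\le j<n$.*

*(c) If $D\in\mathbb R^V$ and $\delta>0$ satisfy $\Pr[|D(X)|>\delta]<1/144$, then $|D_v/w_v-D_o|\le C_0\delta$ for all $v=y_j^\pm$. Here $C_0$ is an absolute constant.*

**Proof:** By Fact A1 there is an invertible $p\times p$ zero-one matrix $G$ such that the largest magnitude of an entry of $G^{-1}$ is $\chi\ge p^{p/3}$. After permuting rows and columns, $(G^{-1})_{1,1}=\pm\chi$. A *gadget* consists of variables $u_0,\ldots,u_p$ and the $p$ equations
$$G(u_1,\ldots,u_p)^T=(\pm u_0,0,\ldots,0)^T,$$
with the same sign. Its solutions form a line on which $u_1=\chi u_0$. If each equation holds up to an error $\epsilon$, then
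$$|u_1-\chi u_0|\le p\chi\epsilon\ .\tag{1}$$

Take $N=p^2$ gadgets $u^1,\ldots,u^N$, and let $P$ be the $N/2\times N$ matrix of Fact A2. Its real kernel has dimension at least $N/2$. After renumbering, the first $N/2$ coordinates of a kernel vector can therefore be prescribed freely. We call the gadget equations *long*, and add the following *short* equations.

1. Two doubling chains, $f_0,\ldots,f_n$ and $e_0,\ldots,e_{2n}$. A step of the first uses an extra variable and reads $f_j'=f_j$, $f_{j+1}=f_j+f_j'$. The second is built in the same way.
2. The links $u^1_0=f_n$ and $e_0=u_1^{N/2}$, and $u_0^{\nu+1}=u_1^\nu$ for $\nu<N/2$.
3. The parity equations $P(u^1_j,\ldots,u^N_j)^T=0$ for $0\le j\le p$.

The system has a solution $w$ with $f_0=1$. Indeed, the first chain and the links prescribe $u_0^\nu=2^n\chi^{\nu-1}$ for $\nu\le N/2$. Extend these values to a kernel vector $(u_0^\nu)_\nu$ and solve each gadget. Every vector $(u_j^\nu)_\nu$ is then a multiple of this kernel vector. Put $o=f_0$, $y_j^+=e_{2j}$ and $W=2^n\chi^{N/2}\ge n^{n/18}$.

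Give every variable a twin of opposite weight, and let $y_j^-$ be the twin of $y_j^+$. This completes $V$. We define sets of weight zero, called *checks*. A variable together with its twin is a short check. An equation $\sum\pm v=0$ gives a short or long check, consisting of its positive variables and the twins of its negative ones.

A short check has at most six elements, and an element lies in at most five short checks. Greedy coloring therefore divides the short checks into 36 families of pairwise disjoint sets. With probability $1/2$, choose one of these families uniformly. Otherwise, form a family by choosing one long check from each gadget, uniformly and independently. Let $X$ be the union of a uniformly random subfamily. Parts (a) and (b) now hold.

For (c), call a check $K$ *violated* if $|D(K)|>2\delta$. If the chosen family contains a violated check, then $|D(X)|>\delta$ with conditional probability at least $1/2$. Hence no short check is violated. Since $1-(1-1/p)^p\ge1/2$, the set $I$ of gadgets that have a violated long check has size at most $p$. Using the twin checks, we see that $D$ satisfies the short equations up to $O(\delta)$, and the long equations outside $I$ up to $O(p\delta)$.

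Fix one of the $p$ gadget equations, and let $\rho\in\mathbb R^N$ list its errors in the $N$ gadgets. By the parity equations, the entries of $P\rho$ are $O(p\delta)$. So are the entries of $P_I\rho_I$, the part contributed by the columns in $I$. These columns are independent modulo 2, so they contain a square submatrix of order $|I|$ with a nonzero integer determinant. Its columns have length at most $\sqrt3$, so the entries of its inverse are at most $3^{p/2}$ in magnitude. Thus every long equation holds up to $O(p^23^{p/2}\delta)\le2^p\delta$.

Now follow the ratio $D_v/w_v$ along the path
$$f_0,\ldots,f_n,\ u_0^1,u_1^1,\ldots,u_0^{N/2},u_1^{N/2},\ e_0,\ldots,e_{2n}.$$
It changes by $O(2^{-j}\delta)$ from $f_j$ to $f_{j+1}$. All later weights are at least $2^n$, so by Eq. (1) it changes by $O(p2^{p-n}\delta)$ in each of the remaining $O(n)$ steps. The total change is $O(\delta)$. Passing to a twin adds at most $2\delta/W$. ■

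### 4.2 Comparing class indices

Assume $k\le2^n$, and let $s_0,\ldots,s_{n-1}$ be the binary digits of a class $s$, least significant first. Extend $V$ to a set $U$ by adding variables $(j,\beta,+)$, $(j,\beta,-)$ and $(j,\beta,*)$ for $0\le j<n$ and $\beta\in\{0,1\}$. Each class $s$ has its own extension $w^s$ of $w$,
$$w^s_{(j,\beta,\pm)}=\pm4^jW[\![s_j\ne\beta]\!]\ ,\qquad w^s_{(j,\beta,*)}=-\Lambda[\![s_j\ne\beta]\!]\ ,$$
where $\Lambda>0$ is chosen later. We use the following subsets of $U$.

- The set $\mathrm{pen}_z=\{(j,z_j,*):j<n\}$. Its weight under $w^s$ is zero if $s=z$, and at most $-\Lambda$ otherwise.
- The set $\mathrm{pen}$ of all starred variables. Its weight is $-n\Lambda$ for every class.
- The set $\mathrm{cmp}_r=\{(j,1,+):r_j=1\}\cup\{(j,0,-):r_j=0\}$. Its weight under $w^s$ is $W\sum_j4^j(r_j-s_j)$, which has the sign of $r-s$.
- A random set $X_s$. With probability $1/2$ it is $X$. Otherwise it is the union of a uniformly random subfamily of the $4n$ disjoint checks $\{(j,s_j,\pm)\}$ and $\{(j,1-s_j,\pm),y_j^\mp\}$. In both cases $w^s(X_s)=0$.

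**Lemma 3** *There is an absolute integer constant $C\ge2$ with the following property. Let $D\in\mathbb R^U$ and $c>0$ satisfy $|D_o|\ge c$ and $\Pr[|D(X_s)|>c/C]<1/C$. Then for every class $r>s$,*
$$\max\{D(\mathrm{cmp}_r),\ D(\{y_0^-\})\}\ge Wc/2\ .$$

**Proof:** Take $C\ge\max\{288,10C_0\}$ and put $\delta=c/C$. By Lemma 2, $D_v/w_v$ is within $|D_o|/10$ of $D_o$ for all $v=y_j^\pm$. If $D_o<0$, this gives $D(\{y_0^-\})\ge0.9Wc$.

Suppose $D_o>0$. None of the $4n$ new checks is violated, since otherwise $\Pr[|D(X_s)|>\delta]\ge1/4$. Hence, up to an error of $2\delta$, the $j$th element of $\mathrm{cmp}_r$ contributes $(r_j-s_j)4^jWD_o$ times a factor in $[0.9,1.1]$. At the highest digit $j$ where $r$ and $s$ differ we have $r_j-s_j=1$. Therefore
$$D(\mathrm{cmp}_r)\ge(0.9-1.1/3)\,4^jWD_o-2n\delta\ge Wc/2\ .\qquad■$$

## 5 Accurate codes contain ladders

In this section instances are vectors $x\in\{0,1\}^d$. Codes are *affine*: the score of class $r$ is $\bar M_r\cdot x$ plus a bias that depends on $r$.

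A *ladder with step $g$* in column $t$ is a set $L$ of classes, together with real numbers $\lambda_r$ for $r\in L$, such that for all $r'<r$ in $L$,
$$\lambda_r-\lambda_{r'}\ge g\qquad\text{and}\qquad2^{\lambda_r-1}\le|M_{r,t}-M_{r',t}|\le2^{\lambda_r+1}.\tag{2}$$

**Theorem 4** *For every $\alpha\in(0,1)$ there is $\kappa\in(0,1)$ with the following property. Whenever $1/\kappa\le k\le2^{\kappa d}$, there are a distribution on $\{0,1\}^d\times\mathcal Y$ with rational probabilities and a set $E$ of at most $1/\kappa$ columns such that:*

*(a) Some code without biases always gives the correct label a positive score that exceeds all other scores.*

*(b) Every affine code of accuracy at least $\alpha$ has, in some column of $E$, a ladder of at least $\kappa k$ classes with step $\kappa d\log d$.*

We first give some intuition. Each instance has a short list of candidate labels, and the correct one is marked by a faint signal in the variable $o$. To detect this signal at all, a class must be insensitive to the noise $X_s$, and so it must contain the amplifier. The instances of every later class then activate its amplified weights. Each successful class must therefore exceed most of its successful predecessors in scale by a factor of about $W$.

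### 5.1 The distribution

Choose $\eta\le\alpha^2/80$ such that $T=1/\eta$ is an integer. Choose an integer $J>T$ with $(1-\eta^2/2)^{J-T}\le\eta$, and put
$$q=J/\eta\ ,\qquad Q=(4qC/\eta)^4,\qquad R=q(Q^T+2)^2.$$
These numbers depend only on $\alpha$, and so do the implied constants in this section.

The columns are triples $(a,i,v)$, where $a$ is one of $q$ *blocks*, $i$ is one of $R$ *copies*, and $v\in U$. Take the largest $n$ allowed by Lemma 2 for which $qR|U|\le d$, and set the remaining columns to zero. Then $n=\Theta(d)$. For small $\kappa$, the number $n$ is as large as we wish and $k\le2^n$.

We may assume that $q$ divides $k$, by leaving fewer than $q$ classes unused and giving them zero rows in (a). Class $s$ belongs to block $a(s)=s\bmod q$.

A *term* in block $a$ is a set $K\subseteq U$. Placing it in copy $i$ adds 1 to the columns $(a,i,v)$ with $v\in K$. An example is generated as follows. Every term is placed in an independent, uniformly random copy.

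1. Choose a *level* $\tau\in\{1,\ldots,T\}$ uniformly.
2. Choose $T$ distinct blocks uniformly, and a uniform class from each of them. These classes are the *candidates*. Independently, each other block is *up* with probability $\eta$, *down* with probability $\eta$, and *mute* otherwise.
3. Add the *base terms*: $\mathrm{pen}_z$ in the block of each candidate $z$, $\mathrm{pen}$ in each mute block, and $\{y_0^-\}$ in each down block.
4. In each candidate block and each mute block, draw $Q^\tau$ independent *noise terms*, and keep each with probability $1/2$. In the block of a candidate $z$, a noise term is $X_z$ or $\mathrm{pen}_z$, with equal probability. In a mute block it is a uniform subset of $U$ with probability $1/2$, and otherwise it is $\mathrm{cmp}_z$ for a uniform candidate $z$.
5. Choose the label $r$ uniformly among the candidates. Add the *signal terms*: $\{o\}$ in block $a(r)$, and $\mathrm{cmp}_r$ in each up block.

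We draw the copy for a possible signal term of each block before we choose the label. This defines an instance $x_r$ for all candidates $r$ at once. These instances share the sum $x^\circ$ of the base terms and the kept noise terms.

By the choice of $R$, with probability at least $1/2$ no copy is drawn twice in the same block, and then the instance is a zero-one vector. The distribution of Theorem 4 is obtained by conditioning on this event. From now on we work without the conditioning, so the code in (b) has accuracy at least $\alpha/2$.

To prove (a), give class $s$ the weights $w^s$ in all copies of block $a(s)$, and zero elsewhere. Let $\Lambda$ exceed $Q^T+1$ times the sum of the positive weights of any $w^s$. The label $r$ then has score 1, and the other candidates have score 0. Every other class has a negative score, except for the classes $s<r$ in up blocks, whose scores are below $4^nW$. Multiplying each row $s$ by $(4^nW)^s$ gives the required code.

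### 5.2 Pairs of classes

Fix an affine code of accuracy at least $\alpha/2$. Breaking ties uniformly is the same as breaking them by a random order of the classes. Fix an order for which the accuracy is still at least $\alpha/2$. We say that a candidate $r$ is *hit* if $x_r$ is classified as $r$.

For classes $r,z$ in different blocks, let $p_\tau(r,z)$ be the probability that both are hit, given that the level is $\tau$ and both are candidates. The number $Y$ of hit candidates satisfies $\mathbf E[Y(Y-1)]\ge(\alpha T/2)^2-T$. Averaging over all levels and pairs therefore gives
$$\operatorname{avg}\ p_\tau(r,z)\ge\alpha^2/4-\eta\ge19\eta\ .\tag{3}$$

Fix such a pair. Write the score of $r$ minus the score of $z$ as $\Delta(x)=D\cdot x+\theta$, and let $D^{a,i}\in\mathbb R^U$ be the part of $D$ in copy $i$ of block $a$. A term $K$ placed there *contributes* $D^{a,i}(K)$. The *scale* of the pair is the least $c\ge0$ such that
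$$\Pr_i\big[|D_o^{a,i}|>c\big]\le\eta\qquad\text{for }a\in\{a(r),a(z)\},\tag{4}$$
$$\Pr_i\big[|D^{a,i}(\mathrm{cmp}_s)|>c\big]\le\eta/q\qquad\text{for all other }a\text{ and for }s\in\{r,z\}.\tag{5}$$

Suppose that $r$ and $z$ are candidates. Except with probability $4\eta$, each signal term of $x_r$ and $x_z$ contributes at most $c$ in magnitude. If both classes are hit, then $\Delta(x_r)\ge0\ge\Delta(x_z)$. One of these inequalities is strict, because ties are broken by a fixed order. Hence at level $\tau$, with probability at least $p_\tau(r,z)-4\eta$,
$$r\text{ is hit},\qquad c>0,\qquad|\Delta(x^\circ)|\le qc,\qquad\Delta(x_r)\le2qc\ .\tag{6}$$

Call a placed term *loud* if it contributes more than $c/C$ in magnitude. For $a\in\{a(r),a(z)\}$, let $\phi_a$ be the probability that a drawn noise term of the candidate $r$ or $z$, respectively, is loud. For any other block let
$$\phi_a=\tfrac12\Pr[\text{a uniform subset of }U\text{ is loud}]+\tfrac1{2T}\sum_{s\in\{r,z\}}\Pr[\mathrm{cmp}_s\text{ is loud}],$$
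where the terms are placed in a uniform copy of block $a$. If this block is mute, each noise term drawn in it is loud with probability at least $\phi_a$, whichever the other candidates are. Put $\phi=\max_a\phi_a$. Neither $c$ nor $\phi$ depends on the level.

**Lemma 5** *If $p_\tau(r,z)\ge10\eta$, then $c>0$ and $Q^\tau\phi<\sqrt Q$.*

**Proof:** Eq. (6) holds with probability at least $6\eta$, so $c>0$. Suppose that $Q^\tau\phi_a\ge\sqrt Q$ for some block $a$. If $a\notin\{a(r),a(z)\}$, this block is mute except with probability at most $T/q+2\eta\le3\eta$.

Condition on an outcome of step 2 in which $a$ is mute or is one of $a(r),a(z)$. By Chebyshev's inequality, at least $\sqrt Q/2$ of the noise terms drawn in $a$ are loud, except with probability $4/\sqrt Q\le\eta$. Now condition on everything but the decisions to keep these loud terms. The interval $[-qc,qc]$ is covered by $2qC$ intervals of length $c/C$. By Fact A3, $\Delta(x^\circ)$ lies in it with probability at most $2qC(\sqrt Q/2)^{-1/2}\le\eta$.

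Thus Eq. (6) holds with probability at most $5\eta$, a contradiction. ■

Lemma 5 still allows a few loud terms, and the levels are there to remove them. Call the pair *settled at $\tau$* if $p_\tau(r,z)\ge10\eta$, and also $p_{\tau'}(r,z)\ge10\eta$ for some $\tau'>\tau$. Applying Lemma 5 at $\tau'$ gives $Q^\tau\phi<1/\sqrt Q$. By the choice of $Q$, a settled pair therefore satisfies
$$8qQ^\tau\phi\le\eta/J,\qquad\phi\le\eta^2/(2q),\qquad2C\phi\le\eta/2\ .\tag{7}$$

**Lemma 6** *Let the pair $r,z$ be settled at $\tau$.*

*(a) For the block $a$ of one of the two classes, $\Pr_i[|D_o^{a,i}|\ge c]>\eta$, and $|D_o^{a,i}|=c$ for some $i$.*

*(b) Consider any term in a block other than $a(r)$ and $a(z)$, or a base or noise term of the candidate $r$ or $z$. When placed in a uniform copy, it contributes more than $|U|c$ in magnitude with probability at most $4\phi$.*

*(c) $|\theta|=O(nc)$.*

**Proof:** (a) Since $c>0$ is minimal, one of the quantities in Eqs. (4) and (5) takes the value $c$, and is at least $c$ with probability greater than its stated bound. If this quantity came from Eq. (5), we would have $\phi>\eta/(2Tq)=\eta^2/(2q)$, contrary to Eq. (7).

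(b) A noise term of $r$ or $z$ is loud with probability at most $\phi$, and a base term with probability at most $2\phi$. Let $a$ be another block. If some entry of $D^{a,i}$ exceeds $2c/C$ in magnitude, a uniform subset placed in copy $i$ is loud with probability at least $1/2$. So at most a fraction $4\phi$ of the copies have such an entry. In the other copies every term contributes at most $|U|c$ in magnitude.

(c) An instance of level $\tau$ has at most $2qQ^\tau$ terms. By (b) and Eq. (7), we have $|D\cdot x^\circ|\le2qQ^T|U|c$ except with probability $\eta$. Some outcome satisfies both this bound and Eq. (6), and $\theta=\Delta(x^\circ)-D\cdot x^\circ$. ■

For each settled pair, choose a class as in (a) and call it the *head*. The other class is the *tail*.

### 5.3 Growth of the scales

Fix a level $\tau$ and a class $z$, and consider the pairs that are settled at $\tau$ and have tail $z$. If $s$ is the head of such a pair, let $c_s$ be its scale, and let $\Delta_s$ be the score of $s$ minus the score of $z$.

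**Lemma 7** *Let $r$ be a head, and let $\mathcal S$ be a set of $J$ heads that are smaller than $r$ and lie in distinct blocks. Then $c_r\ge\frac W{8q}\min_{s\in\mathcal S}c_s$.*

**Proof:** Condition on the level being $\tau$ and on $r$ and $z$ being candidates. We consider three events.

First, Eq. (6) holds for the pair $r,z$ with probability at least $6\eta$. In that case $r$ has the highest score on $x_r$, so
$$\Delta_s(x_r)\le\Delta_r(x_r)\le2qc_r\qquad\text{for all }s\in\mathcal S.\tag{8}$$

Second, fix $s\in\mathcal S$ and apply Lemma 6 to the pair $s,z$. In $x_r$, block $a(z)$ contains only base and noise terms of the candidate $z$. So part (b) covers every term of $x_r$ outside block $a(s)$. By Eq. (7) and a union bound over the terms and over $s$, the following holds except with probability $\eta$:
$$\Delta_s(x_r)\ge(\text{the contribution of block }a(s))-O(nc_s)\qquad\text{for all }s\in\mathcal S.\tag{9}$$

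Third, call a copy $i$ *strong* for $s$ if the vector $D^{a(s),i}$ of the pair $s,z$ satisfies the hypotheses of Lemma 3 with $c=c_s$. The first hypothesis holds for more than a fraction $\eta$ of the copies, by Lemma 6(a). The second fails for at most a fraction $2C\phi\le\eta/2$, by Markov's inequality. So at least a fraction $\eta/2$ of the copies are strong.

Given the candidates, at least $J-T$ of the blocks $a(s)$ contain none of them. Such a block consists of the single term $\mathrm{cmp}_r$ with probability $\eta$, and of the single term $\{y_0^-\}$ with probability $\eta$. By Lemma 3, it contributes at least $Wc_s/2$ to $\Delta_s$ with probability at least $\eta^2/2$, independently of the other such blocks. By the choice of $J$, this happens for some $s\in\mathcal S$ except with probability $\eta$.

The three events occur together with probability at least $4\eta$. For the class $s$ of the third event, Eqs. (8) and (9) give $2qc_r\ge(W/2-O(n))c_s\ge Wc_s/4$. ■

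**Proof of Theorem 4(b):** By Eq. (3), $p_\tau(r,z)\ge10\eta$ for at least a fraction $9\eta$ of the combinations of a level and a pair. For each pair, only the highest such level is not settled. Hence at least a fraction $8\eta$ of the combinations are settled. There are at least $k^2/4$ unordered pairs, so for some $\tau$ and some tail $z$ there are at least $2\eta k$ heads.

Divide the classes into $k/q$ windows of $q$ consecutive classes. The classes of a window lie in distinct blocks. The windows with fewer than $J$ heads hold at most $Jk/q=\eta k$ heads in total, so at least $\eta k/q$ windows have $J$ or more. Select a head of least scale from each of these windows. By Lemma 7, the selected scales grow by a factor of at least $W/(8q)$ from each to the next.

Let $E$ consist of the $qR$ columns $(a,i,o)$. By Lemma 6(a), each selected class $r$ has $c_r=|M_{r,t}-M_{z,t}|>0$ for some $t\in E$. Hence a set $L$ of at least $\eta k/(q^2R)$ selected classes share the same $t$. Put $\lambda_r=\log c_r$. By the triangle inequality, Eq. (2) holds with $g=\log(W/(8q))=\Omega(d\log d)$. ■

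## 6 Floating point codes

Theorem 4 already gives the lower bound for integer codes, whose nonzero differences are at least 1. A ladder of powers of two, however, costs nothing in floating point. We therefore superimpose several copies of the problem, with the classes in different orders, so that the same entries must carry many scales at once.

**Lemma 8** *For every $\mu\in(0,1)$ there are an integer $F$ and an invertible $F\times F$ zero-one matrix $A$ with the following property. Let each coordinate of $v\in\mathbb R^F$ be a sum of two $b$-bit numbers. Suppose that $Y$ rows $A_\sigma$ satisfy $A_\sigma\cdot v\ne0$, and that their values $\log|A_\sigma\cdot v|$ are pairwise more than $2F(b+\log(4F))$ apart. Then $Y<\mu F$.*

**Proof:** Fix an integer $s$ with $2^{-s}<\mu/4$, and let $F$ be large. A random zero-one matrix is invertible modulo 2 with probability greater than $1/4$. By Hoeffding's inequality and a union bound, the following holds with probability tending to one: on every set of $u\le8s/\mu$ columns, each pattern occurs in at most $2^{1-u}F$ rows. Fix a matrix $A$ with both properties.

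Put $\ell=b+\log(4F)$. Sort the at most $2F$ nonzero summands of $v$ by decreasing exponent, and cut the list wherever the exponent drops by more than $\ell$. This gives $v=v^1+v^2+\cdots$, where the supports of the parts have total size at most $2F$.

Let $e_j$ be the least exponent in part $j$. Then $A_\sigma\cdot v^j$ is an integer multiple of $2^{e_j}$, and the magnitudes of all later summands add up to at most $2^{e_j-1}$. The exponents in part $j$ are at most $e_j+(2F-1)\ell$. So if $j$ is the first index with $A_\sigma\cdot v^j\ne0$, then
$$2^{e_j-1}\le|A_\sigma\cdot v|\le2^{e_j-1+2F\ell}.$$
The $Y$ given rows therefore have distinct first indices $j_1<\cdots<j_Y$. The inner products of these rows with $v^{j_1},\ldots,v^{j_Y}$ form a triangular matrix with a nonzero diagonal. In particular, these vectors are linearly independent.

Suppose that $Y\ge\mu F$. At most $Y/4$ of the vectors have a support larger than $8/\mu$. As $F$ is large, we can pick $s$ of the first $\lfloor Y/2\rfloor$ vectors whose supports have size at most $8/\mu$. Together they occupy $u\le8s/\mu$ columns.

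A subspace of dimension $u-s$ contains at most $2^{u-s}$ zero-one vectors, since $u-s$ coordinates determine the rest (cf. [13]). Hence at most $2^{1-s}F<\mu F/2$ rows of $A$ are orthogonal to all $s$ vectors. But the last $\lceil Y/2\rceil$ of the given rows are orthogonal to all of them, a contradiction. ■

**Proof of Theorem 1(b):** Let $\kappa$ be the constant of Theorem 4 for accuracy $\alpha/2$. Put $\mu=\alpha\kappa^3/4$, take $F$ and $A$ from Lemma 8, and fix an integer $B>32F^2/\mu$. Let
$$\epsilon=B^{-2},\qquad d=\lfloor(l-1)/F\rfloor,\qquad g=\kappa d\log d\ .$$
We may assume that $B^F$ divides $k$, by leaving a constant number of classes unused. For small $\gamma$, Theorem 4 applies to $k$ and $d$, and $\epsilon k\ge1$.

*The sample.* For $\sigma\in\{1,\ldots,F\}$, let the $\sigma$th digit of a class $r$ be $\lfloor r/B^{\sigma-1}\rfloor\bmod B$. Let $<_\sigma$ be an order of the classes that sorts them by this digit.

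To draw an example, choose $\sigma$ uniformly. Draw $(x,y)$ from the distribution of Theorem 4, with the classes renamed so that $<_\sigma$ takes the place of the usual order. The vector $\bar h$ has the entries $2x_tA_{\sigma,f}-1$, indexed by the pairs $(t,f)$, and its remaining entries equal 1.

On the examples of type $\sigma$, a code $M$ acts as an affine code in $x$ with the entries
$$M^\sigma_{r,t}=2\sum_fA_{\sigma,f}M_{r,(t,f)}\ .\tag{10}$$
Since $A$ is invertible, the $F$ matrices $M^\sigma$ can be prescribed independently. A constant column cancels the biases, which do not depend on $\sigma$. Theorem 4(a), with zero rows for the unused classes, thus gives a code of accuracy 1.

*Many ladders.* Let $M$ be a $b$-bit code of accuracy at least $\alpha$. It has accuracy at least $\alpha/2$ on at least $\alpha F/2$ types. By Theorem 4(b), there is a set $\Sigma$ of at least $\kappa\alpha F/2$ types whose codes $M^\sigma$ have ladders $(L_\sigma,\lambda^\sigma)$ in a common column $t$. Each ladder has step $g$ with respect to $<_\sigma$, and $|L_\sigma|\ge\kappa k$.

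Choose classes $r$ and $r'$ independently and uniformly, and let $Y$ count the types $\sigma\in\Sigma$ with $r,r'\in L_\sigma$. Then $\mathbf EY\ge2\mu F$ and $Y\le F$, so $\Pr[Y\ge\mu F]\ge\mu$.

*The ladders have different scales.* Call two numbers *close* if they differ by at most $\epsilon kg$. Two types $\sigma\ne\sigma'$ *collide* if both ladders contain $r$ and $r'$, and $\max\{\lambda^\sigma_r,\lambda^\sigma_{r'}\}$ is close to $\max\{\lambda^{\sigma'}_r,\lambda^{\sigma'}_{r'}\}$.

For each $r$, at most $2\epsilon k+1\le3\epsilon k$ classes $r'$ have $\lambda_{r'}^{\sigma'}$ close to $\lambda_r^\sigma$. A collision in which the two maxima are attained at different classes therefore has probability at most $6\epsilon$. In any other collision, $r$ or $r'$ lies in
$$Z=\{s\in L_\sigma\cap L_{\sigma'}:\lambda_s^\sigma\text{ is close to }\lambda_s^{\sigma'}\}.$$

To bound $|Z|$, consider each value of the $\sigma$th digit. Remove the last $\lceil2\epsilon k\rceil$ elements of $Z$ with this value, in the order $<_\sigma$, or all of them if there are fewer. Suppose that $s$ and $s'$ remain, and that $s$ has the smaller $\sigma$th digit. At least $2\epsilon k$ classes of $L_\sigma$ lie between them, so $\lambda_{s'}^\sigma-\lambda_s^\sigma>2\epsilon kg$. Hence $\lambda_{s'}^{\sigma'}>\lambda_s^{\sigma'}$, and the $\sigma'$th digit of $s'$ is at least that of $s$.

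The digit pairs of the remaining classes thus form a chain in the $B\times B$ grid. A chain has at most $2B$ points, and each point corresponds to $k/B^2$ classes. It follows that $|Z|\le3\epsilon kB+2k/B=5k/B$.

Two given types therefore collide with probability at most $16/B$, and some two types collide with probability less than $\mu/2$. Also, $\Pr[r=r']<\mu/2$. So there are classes $r\ne r'$ with $Y\ge\mu F$ and no collision.

*Conclusion.* Put $v_f=2M_{r,(t,f)}-2M_{r',(t,f)}$, which is a sum of two $b$-bit numbers. By Eqs. (2) and (10), the $Y$ types have $A_\sigma\cdot v\ne0$, and their values $\log|A_\sigma\cdot v|$ are pairwise more than $\epsilon kg-2$ apart. Lemma 8 now forces
$$2F(b+\log(4F))>\epsilon kg-2\ .$$
Since $g=\Omega(l\log l)$, and $F$ and $\epsilon$ depend only on $\alpha$, we obtain $b>\gamma kl\log l$ for small enough $\gamma$. ■

## 7 Consequences for code design

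The programs of [2] charge the $i$th example the loss
$$\max_r\{\bar M_r\cdot\bar h_i+[\![r\ne y_i]\!]\}-\bar M_{y_i}\cdot\bar h_i\ .$$
They minimize the total loss plus one of the penalties $\beta\|M\|_1$, $\beta\|M\|_\infty$ and $\frac\beta2\|M\|_2^2$, where the norms are taken entrywise. The zero matrix has value $m$. On our sample some code has loss zero, yet the zero matrix is nearly optimal unless $\beta$ is extremely small.

**Corollary 9** *Let $S$ be the sample of Theorem 1(b), with $\gamma$ small enough, and let $b=\lfloor\gamma kl\log l\rfloor$.*

*(a) If $\beta/m\ge2^{-b/2}$, each of the three programs has value at least $(1-\alpha)^2m$.*

*(b) The multiclass perceptron (see [3]), started at zero, needs more than $2^b$ updates to reach accuracy $\alpha$, for any order of the examples.*

**Proof:** (a) If some entry of $M$ exceeds $2^{b/2}$ in magnitude, the penalty is at least $m$. Otherwise, round the entries of $(2l/\alpha)M$ to the nearest integers. For small $\gamma$ the result is a $b$-bit code. An example of loss at most $1-\alpha$ has margin at least $2l$ after scaling, and rounding changes a margin by at most $l$. The rounded code thus classifies all such examples correctly, so there are fewer than $\alpha m$ of them.

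(b) An update adds an instance to one row and subtracts it from another. After at most $2^b$ updates the matrix is a $b$-bit code. ■

For $k=2^{\Theta(l)}$, the number of updates in (b) is doubly exponential in $l$, although the sample has at most $2^l$ distinct examples.

The difficulty comes from using a single score per class. Perturb $M^*$ so that no two scores are ever equal. The argument of Sec. 3, applied to two rows at a time, reproduces every pairwise comparison with $O(l\log l)$ bits per entry. A decision DAG [14] over these comparisons then classifies $S$ perfectly. It stores $\binom k2$ vectors instead of $k$, but its precision is independent of $k$.

## 8 Conclusions and future research

We determined, up to a constant factor, the worst-case precision that continuous output codes require. It is $\Theta(kl\log l)$ bits per entry, whether the goal is to keep all of the accuracy or only a fixed fraction of it, and whether the entries are integers or floating point numbers.

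Our constant $\gamma$ decreases very rapidly with $\alpha$, and the true dependence is open. In particular, we do not know what accuracy can always be achieved on a separable sample when the number of bits is polynomial in $l$. The argument of Sec. 6 uses the structure of floating point numbers. It would be interesting to know whether the lower bound holds for every fixed alphabet of $2^b$ real numbers.

## A Results used

**Fact A1** (Alon and Vu [1]) *The largest possible magnitude of an entry of the inverse of an invertible $p\times p$ zero-one matrix is $p^{(1/2+o(1))p}$.*

**Fact A2** (Gallager [8]) *There is $\gamma_0>0$ such that, for every sufficiently large multiple $N$ of 6, there is an $N/2\times N$ zero-one matrix with three ones in each column and six in each row, in which any set of at most $\gamma_0N$ columns is linearly independent modulo 2.*

**Fact A3** (Erdős [7]) *Given $u$ real numbers of magnitude greater than $\delta$, the sum of a uniformly random subset of them lies in any fixed closed interval of length $\delta$ with probability at most $2^{-u}\binom u{\lfloor u/2\rfloor}\le u^{-1/2}$.*

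## B Legend

| Name | Description | Section |
|---|---|---|
| $k,\ l,\ m$ | Number of classes, code length, sample size | 2 |
| $b,\ \alpha$ | Bits per entry, target accuracy | 2 |
| $n,\ W,\ o$ | Size, gain and input variable of the amplifier | 4.1 |
| $U,\ w^s,\ X_s$ | Variables of one copy, intended weights and test of class $s$ | 4.2 |
| $L,\ \lambda,\ g$ | Classes, logarithmic scales and step of a ladder | 5 |
| $q,\ R$ | Number of blocks, number of copies per block | 5.1 |
| $T$ | Number of candidates and of levels | 5.1 |
| $Q^\tau$ | Noise terms drawn per block at level $\tau$ | 5.1 |
| $c,\ \phi$ | Scale of a pair, and its rate of loud terms | 5.2 |
| $F,\ A$ | Number of superimposed problems, mixing matrix | 6 |
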